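# Performance Limits of Nonlinear Field Reconstruction with Noise and Uncertain Sensor Locations

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandlimited field is sampled by sensors placed independently and uniformly. The measures carry Gaussian noise, and the sensor positions are known only up to Gaussian displacements. Nordio, Chiasserini and Viterbo bounded from below the mean square error (MSE) of linear filters, in the limit where the ratio β of harmonics to sensors is fixed. We bound the MSE of all estimators in the same limit. Let γ be the sum of the normalized noise and displacement variances. For a real Gaussian field and every β, and for a circular complex Gaussian field and β > 1/2, no estimator improves on the best linear filter by more than a factor $\gamma^{-o(1)}$ as γ → 0. This holds uniformly in how γ is split between noise and displacement. In the same cases the MSE is at least $\gamma^{1/(\pi\beta)+o(1)}$, which for β > 1/π is polynomially larger than the earlier bound. We also show that the restriction on β for circular fields cannot be relaxed, except possibly at β = 1/2.

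## I. Introduction

Sensors that monitor a physical field are often irregularly deployed, and the sink may know only their average positions. Nordio, Chiasserini and Viterbo [1] studied linear reconstruction in this setting. Their analysis ends with a lower bound on the MSE of all linear filters, which shows an error floor caused by the displacements.

Linear filters treat the displacements as extra noise. The displacements act through the field itself, however, and a nonlinear method can try to estimate them. Two questions arise:

> *(i) How much can an arbitrary estimator gain over the best linear filter?*
>
> *(ii) Does the bound of [1] give the right order of the error when sensors become accurate?*

We answer them for Gaussian fields and Gaussian noise, in the limit of many harmonics. If the field is real, or circular with β > 1/2, the gain is smaller than any power of 1/γ. In these cases, when β > 1/π, every estimator stays polynomially above the bound of [1]. For circular fields with β < 1/2 the gain is unbounded at any fixed positive displacement variance.

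The difficulty is that the measurement noise may be arbitrarily small compared with the displacements, so it cannot be used to hide a change in the field. We show that displacements, together with small changes of the field, can imitate additive noise in a given region. This remains true near the rare gaps in the deployment that hurt linear filters.

Section II gives the models and Section III reviews earlier work. Section IV collects metrics and tools. Sections V and VI analyze known and uncertain positions, and the main theorem is in Section VI-A. Sections VII and VIII summarize and conclude.

## II. Assumptions and System Models

Let $n=2M+1$. We measure length in Nyquist intervals, so the field lives on $\mathbb T=\mathbb R/n\mathbb Z$, which we identify with $[-n/2,n/2)$:
$$s(t)=n^{-1/2}\sum_{k=-M}^{M}a_k e^{2\pi\mathrm i kt/n}.$$
We consider two laws, both with $\mathbb E[\mathbf a\mathbf a^\dagger]=\mathbf I$ as in [1].

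- **Circular field:** the $a_k$ are independent $\mathcal{CN}(0,1)$.
- **Real field:** $a_0\sim\mathcal N(0,1)$ and $a_1,\dots,a_M\sim\mathcal{CN}(0,1)$ are independent, and $a_{-k}=\overline{a_k}$.

A *standard* Gaussian noise variable is $\mathcal{CN}(0,1)$ in the first case and $\mathcal N(0,1)$ in the second. Displacements are always real. Let $\mathcal H$ be the space of possible fields, with $\|f\|^2=\int_{\mathbb T}|f|^2$. Every $f\in\mathcal H$ satisfies $|f|\le\|f\|$ and $|f'|\le\pi\|f\|$.

There are $r$ sensors, with $n/r\to\beta\in(0,\infty)$. Their nominal positions $\hat t_q$ are independent, uniform on $\mathbb T$ and known at the sink. Sensor $q$ reports
$$p_q=s(t_q)+\sqrt\alpha\,w_q,$$
where $\alpha>0$ and the $w_q$ are standard. All sources of randomness are independent.

- **Model A (known positions):** $t_q=\hat t_q$.
- **Model B (uncertain positions):** $t_q=\hat t_q+\delta_q$, with unknown $\delta_q\sim\mathcal N(0,\sigma^2)$.

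In the notation of [1], $\sigma=\beta\omega$. The symbols $c,C$ denote positive constants that may depend on β and on fixed exponents, but never on α, σ or $n$. We always let $n\to\infty$ first.

## III. Our contribution with respect to previous work

The bound of [1] concerns linear filters, as does the later analysis of jittered grids in [2]. Spectral results on random Vandermonde matrices [3], [4] and on trigonometric least squares [5] concern known positions.

The closest work on nonlinear methods is by Weller and Goyal [6]. They approximate the Bayes estimator for jittered samples, and their simulations show gains over linear filters. Our theorem limits how such gains can grow under random deployment. Entirely unknown locations are studied in [7], [8], for a signal of fixed bandwidth. We know of no earlier lower bound for all estimators that matches the exponent of the linear error in Model B.

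Several ingredients are borrowed. The final step is Le Cam's two-point method. The function that we place in a gap is the Kaiser–Bessel function, used for Fourier submatrices in [9]. The iteration in Section VI-C is a Newton scheme with smoothing in the spirit of [10]. It is combined with the device of freezing coefficients to expose a small Gaussian perturbation, as in [11]. Appendix B uses dimension counting as in [12], and a rigidity property related to Clark's problem on time warping [13].

## IV. Preliminaries

### A. Reconstruction techniques

An *estimator* is any measurable function of the measures and the nominal positions. It may depend on α and σ. A *linear filter* is an estimator that is linear in the measures.

Let $(\mathbf G)_{kq}=n^{-1/2}e^{-2\pi\mathrm i k\hat t_q/n}$ and $\mathbf R=\mathbf G\mathbf G^\dagger$. Let $\mathbf C$ be diagonal with entries $e^{-2\pi^2k^2\sigma^2/n^2}$. By [1], the best linear filter has error covariance
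$$\gamma_n(\mathbf C\mathbf R\mathbf C+\gamma_n\mathbf I)^{-1},\qquad \gamma_n=1+\alpha-\mathrm{Tr}\{\mathbf C^2\}/n.\tag{1}$$

### B. Performance metrics

The MSE of $\hat s$ is $\mathbb E\|s-\hat s\|^2/n$. Under Model B, let $\mathrm{MSE}_{\rm opt}$ be the lower limit in $n$ of the smallest MSE of any estimator. Let $\mathrm{MSE}_{\rm lin}$ be the upper limit of the smallest MSE of a linear filter. Thus $\mathrm{MSE}_{\rm opt}\le\mathrm{MSE}_{\rm lin}\le1$.

By stationarity, the smallest MSE equals the smallest error in estimating $s(0)$. It is nondecreasing in α. It is also nondecreasing in σ, since part of each displacement can be revealed to the sink.

The bound of [1], which follows from (1) by Jensen's inequality, is
$$\mathrm{MSE}_{\rm lin}\ge\frac{\beta(1+\alpha-\nu)}{\beta(1+\alpha)+\nu(1-\beta)},\qquad \nu=\int_{-1/2}^{1/2}e^{-4\pi^2\sigma^2x^2}dx.\tag{2}$$
Its right side has order $\alpha+\sigma^2$ when this sum is small.

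Let $\mathcal A(\gamma)=\limsup_n\mathbb E\,\mathrm{Tr}\{\gamma(\mathbf R+\gamma\mathbf I)^{-1}\}/n$. This is the error under Model A with noise variance γ. For $\gamma=\alpha+\sigma^2\le1$ we have $\gamma_n\le\pi^2\gamma$ and $e^{-\pi^2}\mathbf I\preceq\mathbf C^2\preceq\mathbf I$. The matrix in (1) is then at most $\gamma_n\mathbf C^{-1}(\mathbf R+\gamma_n\mathbf I)^{-1}\mathbf C^{-1}$, so
$$\mathrm{MSE}_{\rm lin}\le C\mathcal A(\gamma).\tag{3}$$

### C. Some mathematical tools

*1) Gaussian shifts.* Shifting a standard Gaussian vector by $x$ changes its law by at most $\min\{1,\|x\|\}$ in total variation. This also applies to a field in $\mathcal H$. By convexity, we may bound a total variation distance after conditioning on further variables and then average.

*2) Decreasing events.* An event is *decreasing* if it is preserved when points are deleted. Let $\mathcal E$ be a decreasing event of a Poisson process, possibly marked, and let $F\ge0$ be an increasing functional. The Harris inequality [14, Ch. 20] gives
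$$\mathbb E[F\mid\mathcal E]\le\mathbb E[F].\tag{4}$$
We also use the Mecke formula [14, Ch. 4]. It expresses the expected number of points with a given property as the integral of the probability that an added point has it.

*3) Windows.* Write $\mathrm{sinc}\,t=\sin(\pi t)/(\pi t)$. Following Ingham, put $\chi(t)=\prod_j\mathrm{sinc}(c_jt)$, with $c_j\propto j^{-1.005}$ and $\sum c_j=1$. Then χ is real, has spectrum in $[-1/2,1/2]$, and satisfies
$$\chi(0)=1,\qquad|\chi|\le1,\qquad|\chi(t)|\le Ce^{-|t|^{0.99}}.$$

Suppose that $g$ has spectrum in $[-1/2,1/2]$ and $|g(t)|\le Be^{-|at|^{0.99}}$. By Poisson summation, its *periodization* $g^\circ(t)=\sum_jg(t+jn)$ is a trigonometric polynomial of degree at most $M$. For large $n$, it obeys the same bound on $[-n/2,n/2]$ with $3B$ in place of $B$. On this interval $g^\circ-g$ tends to zero, uniformly and in $L^2$, at a rate depending only on $a$ and $B$.

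*4) Interpolation of normal components.* A displacement moves a complex measure along the tangent $s'(t_q)$. The normal component must be adjusted by changing the field.

Fix $\bar\rho<2$ and $\zeta\in(0,1/4)$ with $2(1-\zeta)>\bar\rho$. Let $\mathcal P_T$ consist of the functions
$$P(t)=\sum_{|k|\le m}c_ke^{2\pi\mathrm i kt/T},\qquad m=\lfloor(1-\zeta)T/2\rfloor,$$
and let $|P|_2$ be the Euclidean norm of the coefficients.

**Lemma IV.1.** *Let $u$ be the derivative of a circular field scaled to have variance in $[1/2,1]$. Take an independent Poisson process on $\mathbb T$ of intensity at most $\bar\rho$, and fix a point $y$. For every $A>0$, if $T$ is large and then $n$ is large, the following holds with probability at least $1-T^{-A}$. There is $P\in\mathcal P_T$ with $|P|_2\le e^{T^{0.92}}$ such that $\mathrm{Im}(\overline uP)$ equals 1 at $y$ and equals 0 at every Poisson point within distance $T/4$ of $y$.*

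*Proof:* See Appendix A.

## V. Analysis of Model A

We extract from the error $\mathcal A(\gamma)$ a localized field that is large at the origin and small at all sensors.

**Lemma V.1.** *Let γ be small, $\ell=\log(1/\gamma)$, $\epsilon=\ell^{-4}$ and $\log\ell\le K\le\ell/4$. Let Π be a Poisson process on $\mathbb R$ of intensity $(1+\epsilon)/\beta$. There are $\lambda\ge\gamma e^{2K}$ and a decreasing event $\mathcal E$, depending only on $\Pi\cap[-2\ell^6,2\ell^6]$, such that*
$$\lambda\,\mathbb P(\mathcal E)\ge e^{-CK}\max\{\mathcal A(\gamma),\gamma^{1/(\pi\beta)}\}.\tag{5}$$
*On $\mathcal E$ there is a real function $g$, determined by the same points, with spectrum in $[-1/2,1/2]$ and*
$$g(0)=\sqrt\lambda,\quad\|g\|\le2,\quad|g|\le\sqrt\gamma\ \text{ on }\Pi,\quad|g(t)|\le Ce^{-|\epsilon t/2|^{0.99}}.\tag{6}$$

*Proof:* For a finite set $\Lambda\subset\mathbb R$, define
$$v(\Lambda)=\max\Big\{f(0)^2:\ \|f\|^2+\gamma^{-1}\sum_{t\in\Lambda}f(t)^2\le1\Big\},$$
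where $f$ ranges over real $L^2(\mathbb R)$ functions with spectrum in $[-1/2,1/2]$. This is the posterior variance at 0 of the Gaussian process with covariance sinc, observed on Λ in noise of variance γ. It is at most 1 and decreases when points are added.

Put $T=\ell^6$. Discarding the sensors outside $[-T,T]$ increases the error at 0. As $n\to\infty$, the remaining sensors converge to a Poisson process Λ of intensity $1/\beta$ on $[-T,T]$, and the covariance converges to sinc. Hence $\mathcal A(\gamma)\le\mathbb E\,v(\Lambda)$.

Let $\Lambda'=(\Pi/(1+\epsilon))\cap[-T,T]$, which has intensity $\rho'=(1+\epsilon)^2/\beta$, and let $V=v(\Lambda')$. Put $\mu=2T/\beta$. The process Λ has at least $\mu-\ell\sqrt\mu$ points, except with probability $e^{-\ell^2/2}$. On such configurations, the density of the law of $\Lambda'$ with respect to that of Λ is at least
$$\exp(-2\epsilon\ell\sqrt\mu-2\epsilon^2\mu)\ge c.$$
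Therefore
$$\mathcal A(\gamma)\le C\,\mathbb EV+e^{-\ell^2/2}.\tag{7}$$

Next we create a gap. For $H\ge1$, the entire function $f_H(t)=\mathrm{sinc}\sqrt{t^2-H^2}$ has exponential type π. Its maximum on $[-H,H]$ is $f_H(0)=\sinh(\pi H)/(\pi H)$, and $\int_{|t|>H}f_H^2\le C$. With probability at least $\frac12e^{-2\rho'H}$, the set $\Lambda'$ avoids $[-H,H]$ and $\sum_{\Lambda'}f_H^2\le C$. On this event,
$$V\ge c\min\{1/H,\ \gamma f_H(0)^2\}.$$
Put $\lambda_0=\gamma e^{2K}$. The choices $H=\ell/(2\pi)$ and $H=K$ give, respectively,
$$\mathbb EV\ge c\,\ell^{-2}\gamma^{1/(\pi\beta)},\qquad\mathbb P(V\ge\lambda_0)\ge e^{-CK}.\tag{8}$$

Let $S=\sup_{\lambda_0\le\lambda\le1}\lambda\mathbb P(V\ge\lambda)$. Integrating the tail gives $\mathbb EV\le\lambda_0+\ell S$, and (8) gives $e^{-\ell^2/2}\le\lambda_0\le e^{CK}S$. Choose λ attaining at least $S/2$, and put $\mathcal E=\{V\ge\lambda\}$. Then (7) and (8) imply (5).

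On $\mathcal E$, scale the maximizer $f$ down so that $f(0)=\sqrt\lambda$. Define
$$g((1+\epsilon)t)=f(t)\chi(\epsilon t).$$
We have $|f|\le\|f\|\le1$, and $|f|\le\sqrt\gamma$ on $\Lambda'$. For $|t|>T$ we have $|\chi(\epsilon t)|\le Ce^{-\ell^{1.98}}\le\sqrt\gamma$. These facts give (6) and the required spectrum. ∎

## VI. Analysis of Model B

### A. Lower bound for all estimators

**Theorem VI.1.** *Let the field be real Gaussian with $\beta>0$, or circular Gaussian with $\beta>1/2$. For every $\kappa>0$ there is $c=c(\beta,\kappa)>0$ such that, for all $\alpha>0$ and $\sigma\ge0$,*
$$\mathrm{MSE}_{\rm opt}\ \ge\ c\,e^{-(\log(1/\gamma))^\kappa}\max\big\{\mathrm{MSE}_{\rm lin},\ \gamma^{1/(\pi\beta)}\big\},\tag{9}$$
*where $\gamma=\min\{\alpha+\sigma^2,1/e\}$.*

The constant does not depend on α, so (9) also bounds the error floor as $\alpha\to0$.

It suffices to prove (9) for γ below a threshold depending on β and κ. For larger values, decrease α and σ until that threshold is reached. Monotonicity then gives a constant lower bound. From now on $\gamma=\alpha+\sigma^2$ is small, and ℓ and ε are as in Lemma V.1.

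### B. An auxiliary model

Replace the $r$ sensors by a Poisson process of intensity $(1+\epsilon)/\beta$. It has at least $r$ points with probability tending to one, so this cannot increase the asymptotic optimal error. In the circular case, we fix $\bar\rho\in(1/\beta,2)$ and take γ small enough that the intensity is below $\bar\rho$.

Put $\tau=\sqrt{\gamma/2}$. We reveal positions $t_q^0$ to the sink as follows.

- If $\alpha\ge\tau^2$, reveal $t_q^0=t_q$ and put $\xi_q=0$.
- Otherwise $\sigma\ge\tau$. Reveal part of each displacement, so that $t_q=t_q^0+\tau\xi_q$ with independent $\xi_q\sim\mathcal N(0,1)$.

The set $\Pi=\{t_q^0\}$ is Poisson. The original nominal positions carry no further information, so it is enough to bound estimators based on $(\Pi,\mathbf p)$.

Finally, write $s=s_0+\tau b$. Here $s_0$ and $b$ are independent fields of the same type as $s$, with variances $1-\tau^2$ and 1.

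### C. Additive noise that the sink cannot detect

Fix $0<\theta\le1/10$. With new standard variables $z_q$, define
$$\phi_L(t)=\exp(-\max\{L,|t|^\theta\}),\qquad p_q^L=p_q+\tau\phi_L(t_q^0)z_q.$$
Let $\Delta_L$ be the total variation distance, given Π, between the laws of $(s_0,\mathbf p)$ and $(s_0,\mathbf p^L)$.

**Lemma VI.2.** *Under the assumptions of Theorem VI.1, every decreasing event $\mathcal E$ of Π with positive probability satisfies*
$$\limsup_n\mathbb E[\Delta_L\mid\mathcal E]\le C/L,$$
*where $C$ depends only on β and θ.*

*Proof:* We may assume that $L$ is large. Shifting $\mathbf w$ and using (4) gives
$$\mathbb E[\Delta_L\mid\mathcal E]\le C\tau\alpha^{-1/2}\Big(\int_{\mathbb R}\phi_L^2\Big)^{1/2}.\tag{10}$$
This settles the case $\alpha\ge\tau^2$.

In the other case, (10) tends to zero as $L\to\infty$, uniformly in $n$. It therefore suffices to bound the mean distance between the levels $L$ and $L'=1.1L$ by $C/L$, for large $n$. Summing over finitely many levels $1.1^jL$ and applying (10) to the last one proves the lemma.

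*1) Notation.* Put
$$D=(L')^{1/\theta},\qquad T=L^{1.05},\qquad\eta=e^{-L/2}.$$
Call a sensor *active* if $|t_q^0|\le D$, *near* if $|t_q^0|\le2D$, and *far* if it is not near. The vector $\mathbf p^L$ can be realized as $\mathbf p^{L'}+\tau\mathbf e$, where
$$e_q=\big(\phi_L(t_q^0)^2-\phi_{L'}(t_q^0)^2\big)^{1/2}z_q'$$
and the $z_q'$ are new standard variables. Thus $|e_q|\le e^{-L}|z_q'|$, and $e_q=0$ unless $q$ is active.

Split $b=b_1+\eta b_2$ and $\xi_q=\xi_{1q}+\eta\xi_{2q}$ into independent Gaussian parts, with $b_2$ and $\xi_{2q}$ of unit variance. We linearize at
$$\tilde s=s_0+\tau b_1,\qquad\tilde t_q=t_q^0+\tau\xi_{1q},\qquad u=\tilde s'.$$
Before conditioning on $\mathcal E$, the $\tilde t_q$ form a Poisson process independent of $\tilde s$.

*2) A likely event.* Let $\mathcal G$ be the event that the following conditions hold.

- (a) For every $x\ge D$, at most $x^2$ sensors have $|t_q^0|\le x$.
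- (b) $|\xi_{1q}|+|\xi_{2q}|+|z_q'|\le\max\{D,|t_q^0|\}/10$ for every $q$.
- (c) $|u|,|u'|,|b_2'|\le D$ on $[-3D,3D]$.
- (d) $|u(\tilde t_q)|\ge e^{-L/100}$ for every near sensor.
- (e) In the circular case, every active sensor $j$ has a polynomial $P_j$ as in Lemma IV.1, for $y=\tilde t_j$ and the other points $\tilde t_q$.

Each condition fails with probability at most $C/L$. For (a), use Markov's inequality at dyadic values of $x$. For (b) and (d), use Gaussian tail and density bounds. For (c), use second moments and the Sobolev inequality on unit intervals. For (e), use the Mecke formula and Lemma IV.1 with $A$ large.

Given the fields, $\mathcal G$ is decreasing in the marked sensor process. Hence (4) yields
$$\mathbb P(\mathcal G^c\mid\mathcal E)\le C/L.\tag{11}$$
The estimates below hold on $\mathcal G$. Powers of $D$ are absorbed into exponentials of $L$.

*3) The correction.* In the real case put $h=0$. In the circular case, choose each $P_j$ of least norm and let $h\in\mathcal H$ be the periodization of
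$$\sum_{j\ \rm active}\mathrm{Im}\big(\overline{u(\tilde t_j)}\,e_j\big)\,\chi(\zeta(t-\tilde t_j))\,P_j(t).$$
Since $\sup_{\mathbb R}|P_j|\le\sqrt T e^{T^{0.92}}\le e^{L/100}$, we have $\|h\|\le e^{-0.98L}$.

Consider $\mathrm{Im}(\overline uh)$ at a near point $\tilde t_q$. The term $j=q$, if present, contributes exactly $\mathrm{Im}(\overline{u(\tilde t_q)}e_q)$. Other terms with $|\tilde t_q-\tilde t_j|\le T/4$ contribute zero. In all remaining terms the window is at most $Ce^{-cT^{0.99}}\le e^{-3L}$. The periodization error vanishes as $n\to\infty$. Thus, for both types of field,
$$\big|\mathrm{Im}\big(\overline{u(\tilde t_q)}\,(e_q-h(\tilde t_q))\big)\big|\le e^{-2L}.$$

Put $x_q=\mathrm{Re}[(e_q-h(\tilde t_q))/u(\tilde t_q)]$ for near sensors and $x_q=0$ for far ones. By (a) and (d),
$$\|h\|+\|\mathbf x\|\le e^{-0.9L},\qquad|h(\tilde t_q)+u(\tilde t_q)x_q-e_q|\le e^{-1.9L}\quad(q\text{ near}).\tag{12}$$
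Outside $\mathcal G$, use the same definitions when they make sense, and set $(h,\mathbf x)=0$ otherwise. Then $(h,\mathbf x)$ depends only on $\Pi,s_0,b_1,\boldsymbol\xi_1$ and $\mathbf e$.

*4) Two shifts.* Condition on these variables, and shift $(b_2,\boldsymbol\xi_2)$ by $(h,\mathbf x)/\eta$. By (12), this changes the law by at most $e^{-0.4L}$. It replaces $s(t_q)$ by
$$(s+\tau h)(t_q+\tau x_q)=s(t_q)+\tau e_q+\tau R_q,$$
where
$$R_q=h(t_q+\tau x_q)+x_q\int_0^1s'(t_q+a\tau x_q)\,da-e_q.$$

For a near sensor, every evaluation point is within $CD\eta$ of $\tilde t_q$. Also $s'-u=\tau\eta b_2'$. Hence (c) and (12) give
$$|R_q|\le CD^2\eta\,e^{-0.9L}+e^{-1.9L}\le e^{-1.3L}.$$
At such a sensor, $\phi_{L'}(t_q^0)\ge\exp(-2^\theta L')\ge e^{-1.2L}$.

For a far sensor, $R_q=h(t_q)$. By (b), the point $t_q$ is at distance at least $|t_q^0|/3$ from every active $\tilde t_j$. Thus $|R_q|\le C\exp(-c|t_q^0|^{0.99})$, while $\phi_{L'}(t_q^0)=\exp(-|t_q^0|^\theta)$.

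Summing with the help of (a), we obtain
$$\Big(\sum_q|R_q|^2/\phi_{L'}(t_q^0)^2\Big)^{1/2}\le e^{-L/20}.$$
The vector $(R_q)$ does not depend on $\mathbf z$. A shift of $\mathbf z$ therefore removes it, at a cost of at most $e^{-L/20}$.

The two shifts turn $\mathbf p^{L'}$ into $\mathbf p^{L'}+\tau\mathbf e$. Each costs at most 1 outside $\mathcal G$, so (11) gives the required bound $C/L$. ∎

### D. Proof of Theorem VI.1

We may assume $\kappa\le1/2$. Put $L=\ell^\kappa$ and $\theta=\kappa/7$, and apply Lemma V.1 with $K=3L$. On its event $\mathcal E$, let $g_1=e^{-2L}g^\circ$. For large $n$,
$$g_1(0)\ge\tfrac12e^{-2L}\sqrt\lambda\ge\tfrac12e^L\tau,\qquad\|g_1\|\le3e^{-2L}.\tag{13}$$
Below, $o(1)$ refers to $\gamma\to0$ after $n\to\infty$, uniformly in α and σ.

Suppose that at most $x^2$ sensors have $|t_q^0|\le x$ for every $x\ge\ell^7$, and that $|\xi_q|\le\max\{\ell^7,|t_q^0|\}/10$ for all $q$. By (4), this has probability $1-o(1)$ given $\mathcal E$.

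If $|t_q^0|\le\ell^7$, then $\phi_L(t_q^0)=e^{-L}$. By (6) and the derivative bound in $\mathcal H$, we also have $|g^\circ(t_q)|\le C\tau\ell^7$. If $|t_q^0|>\ell^7$, then (6) gives $|g^\circ(t_q)|\le\exp(-|t_q^0|^{1/3})$, while $\log(1/\tau)\le|t_q^0|^{1/7}$. Consequently,
$$\sum_q\frac{|g_1(t_q)|^2}{\tau^2\phi_L(t_q^0)^2}=o(1).\tag{14}$$

Given Π, compare the laws of $(s_0+g_1,\mathbf p^L)$ and $(s_0,\mathbf p^L)$. In the first pair, add $g_1(t_q)$ to each measure. By (14), a shift of $\mathbf z$ does this at cost $o(1)$. The measures are now generated by $s_0+g_1$. Replacing the law of this field by that of $s_0$ costs at most $2\|g_1\|$.

Applying Lemma VI.2 twice, we conclude that the laws of
$$(s_0+g_1,\mathbf p)\qquad\text{and}\qquad(s_0,\mathbf p)$$
are at mean distance $o(1)$ given $\mathcal E$.

Let $\hat s$ be any estimate of $s(0)$ based on $(\Pi,\mathbf p)$. It cannot be at distance less than $g_1(0)/2$ from both $s_0(0)$ and $s_0(0)+g_1(0)$. Hence
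$$\mathbb P\big(|\hat s-s_0(0)|\ge g_1(0)/2\ \big|\ \mathcal E\big)\ge\tfrac12-o(1).$$
By (13), $|s(0)-s_0(0)|=\tau|b(0)|\le g_1(0)/4$ with conditional probability $1-o(1)$. Using (5) and (3), we get
$$\mathrm{MSE}_{\rm opt}\ge c\,e^{-4L}\lambda\,\mathbb P(\mathcal E)\ge e^{-C\ell^\kappa}\max\{\mathrm{MSE}_{\rm lin},\gamma^{1/(\pi\beta)}\}.$$
Applying this with $\kappa/2$ in place of κ removes the constant $C$ from the exponent. ∎

### E. Results

A real Gaussian field satisfies the second-order assumptions of [1], and the error of a linear filter depends only on those assumptions. Thus, for every β, the best linear filter is minimax over that class of fields, up to the factor in (9).

> **Example 1:** Let β = 0.6, and reduce the noise and displacement variances together. The bound (2) falls by 10 dB per decade of γ. By (9), the asymptotic slope of any estimator is at most $10/(0.6\pi)\approx5.3$ dB per decade, for either Gaussian field.

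The restriction on β in the circular case is necessary, apart from its endpoint.

**Proposition VI.3.** *For a circular Gaussian field with $\beta<1/2$ and fixed $\sigma>0$, we have $\mathrm{MSE}_{\rm opt}\to0$ as $\alpha\to0$. By (2), $\mathrm{MSE}_{\rm lin}$ stays bounded away from zero, so (9) fails.*

*Proof:* See Appendix B.

## VII. Summary of Results

The following hold under Model B with Gaussian noise, in the limit of many harmonics.

- **Real Gaussian fields with any β, and circular ones with β > 1/2:** the optimal and linear errors differ by at most a factor $\gamma^{-o(1)}$. The optimal error is at least $\gamma^{1/(\pi\beta)+o(1)}$, which improves the order of (2) when β > 1/π.
- **Circular Gaussian fields with β < 1/2:** nonlinear estimation removes the error floor.

## VIII. Conclusions

In the range of Theorem VI.1, the error of the best linear filter is a limit for every reconstruction technique, up to a subpolynomial factor. We have not shown that this factor can be replaced by a constant, and we do not claim that the explicit exponent $1/(\pi\beta)$ is optimal. For circular fields, the case β = 1/2 remains open.

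## Appendix A: Proof of Lemma IV.1

By stationarity the failure probability does not depend on $y$, so we may average it over $y\in[0,1]$. All exceptional probabilities below decay faster than any power of $T$.

Take the Poisson points in $[-T/2,T/2]$. Add $j=\lceil T^{0.8}\rceil$ *virtual* points $1/j,2/j,\dots,1$, and let $J$ be the total number of points. Since $2(1-\zeta)>\bar\rho$, we have $J\le4m+1\le2T$ outside an exceptional event.

For each point $t$, consider the real linear functional $P\mapsto\mathrm{Im}(\overline{u(t)}P(t))$ on $\mathcal P_T$. Let $F(u)$ be the Gram determinant of these $J$ functionals. It is a homogeneous polynomial of degree $2J$ in the real coordinates of the field.

*a) A Vandermonde bound.* Map each point $t$ to $z=e^{2\pi\mathrm it/T}$. Given their number, the Poisson points are independent and uniform on the unit circle. For fixed $z$ and uniform $z'$, the variable $\log|z-z'|$ has mean zero and a finite exponential moment.

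By Bernstein's inequality, for each of the $J$ points the sum of these logarithms over the other Poisson points is at least $-T^{0.6}$, except with probability $e^{-cT^{0.2}}$. Pairs of virtual points contribute at least $-Cj^2\log T$. Hence
$$\prod_{i<l}|z_i-z_l|^2\ge\exp(-CT^{1.6}\log T).\tag{15}$$

*b) A single tone.* Put $u_0(t)=\chi(t/(2T))e^{2\pi\mathrm imt/T}$. On $[-T/2,T/2]$ its window is at least 1/2, because $|\chi''|\le\pi^2$ and $\chi'(0)=0$. After the window factors are removed, the Gram matrix for $u_0$ has entries
$$\sum_{k=0}^{2m}\cos\frac{2\pi k(t-t')}{T}=\frac12+\frac12\sum_{|k|\le2m}e^{2\pi\mathrm ik(t-t')/T}.$$
Drop the constant positive semidefinite term. Apply the Cauchy–Binet formula, keeping $J$ consecutive frequencies. This shows that $F(u_0)$ is at least $8^{-J}$ times the product in (15).

The spectrum of $u_0$ lies in $[1/4,1/2]$, so $u_0^\circ=f_0'$ for some $f_0\in\mathcal H$ with $\|f_0\|\le C\sqrt T$. For large $n$, uniformly over configurations satisfying (15), we have $F(u_0^\circ)\ge F(u_0)/2$.

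*c) The Gaussian field.* Decompose the field orthogonally as $Xf_0+f_\perp$, with $X$ real. The variable $X$ is Gaussian, independent of $f_\perp$, and has density at most $C\sqrt T$. By homogeneity,
$$F(u)=F(u_0^\circ)\prod_{i=1}^{2J}(X-X_i),$$
where the complex roots $X_i$ depend only on $f_\perp$ and the points. All factors have modulus at least $e^{-T^{0.1}}$, except with probability $CT^{3/2}e^{-T^{0.1}}$. Therefore $F(u)\ge e^{-T^{1.7}}$.

*d) A function that is not too small.* Gaussian moments and the submean inequality give $|u(z)|\le T$ for $|\mathrm{Re}\,z|\le T$ and $|\mathrm{Im}\,z|\le7$, outside an exceptional event. Each functional then has norm at most $T^2$.

Write $F(u)$ as the product of squared distances in the Gram–Schmidt process, with the Poisson functionals first. These contribute at most $T^{4J}$. Some virtual functional is therefore at distance at least $e^{-CT^{0.9}}$ from their span.

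It follows that there is $P$ with $|P|_2=1$ such that $W=\mathrm{Im}(\overline uP)$ vanishes at all the Poisson points in the window, and $|W(y_0)|\ge e^{-CT^{0.9}}$ at some $y_0\in[0,1]$. The function $W$ extends to an entire function, bounded by $CT^2$ on $|z|\le7$.

Cartan's estimate [15, Lecture 11] states the following. If $W$ is holomorphic and bounded by $B$ on $|z-y_0|\le2e$, then for small $\varepsilon>0$,
$$\log\frac{|W(z)|}{|W(y_0)|}\ge-C\log(1/\varepsilon)\,\log\frac{B}{|W(y_0)|}$$
on $|z-y_0|\le1$, outside discs whose radii sum to at most ε.

Take $\varepsilon=e^{-T^{0.01}}$. Then $|W(y)|\ge e^{-CT^{0.91}}$ for all $y\in[0,1]$ outside a set of length $2\varepsilon$. For these $y$, the polynomial $P/W(y)$ has the required properties. ∎

## Appendix B: Proof of Proposition VI.3

Put $\rho=1/\beta>2$. Locally, the system converges in law to the following model on $\mathbb R$. The field is $s(z)=\sum_js(j)\,\mathrm{sinc}(z-j)$, with independent standard $s(j)$. The nominal positions are Poisson with intensity ρ, and the displacements are as before.

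We show that the noiseless data $\{(\hat t_q,s(t_q))\}$ determine $s$. This suffices. Indeed, by martingale convergence, $s(0)$ is then a mean square limit of bounded continuous functions of the data in bounded intervals. Apply such a function to the finite system, let $n\to\infty$, and then let $\alpha\to0$.

Given the data, draw an independent copy $(\tilde s,(\tilde t_q))$ from the posterior law. Both copies have the law of the model, their joint law is translation invariant, and $\tilde s(\tilde t_q)=s(t_q)$ for all $q$. We must prove that $\tilde s=s$ almost surely.

Write $s=f+\mathrm ig$, with $f,g$ independent entire functions that are real on $\mathbb R$. Put $\Gamma=(f,g)$, and use tildes for the copy.

*a) Three almost sure properties.*

(i) $\Gamma'$ has no zero in $\mathbb C$. This holds because $f'$ has countably many zeros and $g'$ is independent of them.

(ii) No value $s(t_q)$ is taken at another real point. By stationarity, it suffices to consider the point 0. Write $s=s(0)\,\mathrm{sinc}+s_\perp$. A second preimage puts $s(0)$ on the curve $s_\perp(t)/(1-\mathrm{sinc}\,t)$, $t\ne0$. This curve has zero area and is independent of $s(0)$.

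(iii) Γ has no finite limit along a path tending to infinity. To see this, let $z=x+\mathrm iy$ with $y\ge1$. The circular Gaussian pair $(s(z),s(\bar z))$ has variances $w(y)=\sinh(2\pi y)/(2\pi y)$ and covariance 1. Since $2|\Gamma(z)|^2=|s(z)|^2+|s(\bar z)|^2$,
$$\mathbb P\big(|\Gamma(z)|\le\eta\sqrt{w(y)}\big)\le C\eta^4.$$
On a unit square at height $k$, Cauchy's estimate gives $|\Gamma'|\le k\sqrt{w(k)}$, except with probability $O(k^{-2})$. Testing a grid of spacing $k^{-3}$ then gives $|\Gamma|\ge k^{-2}\sqrt{w(k)}$ on the square, with the same order of exception. By Borel–Cantelli and symmetry, $|\Gamma|\to\infty$ as $|y|\to\infty$ in each strip $j\le x\le j+1$.

A path with a finite limit must therefore cross all distant strips on one side. For an integer $B$, let $m_j$ be the infimum of the diameter of the image under Γ of a continuum that crosses strip $j$ and on which $|\Gamma|\le B$. These continua form a compact family in the Hausdorff metric, and Γ is constant on none of them, so $m_j>0$. The $m_j$ are identically distributed. Hence, almost surely, they do not tend to zero in either direction, as such a path would require.

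*b) Coinciding arcs.* Almost surely $f'(t_q)$ and $\tilde f'(\tilde t_q)$ are nonzero for all $q$. Suppose that the arcs of the two curves coincide at some sensor. Then $\tilde\Gamma=\Gamma\circ\varphi$ near $\tilde t_q$, with $\varphi=f^{-1}\circ\tilde f$.

Continue φ along a path, up to but excluding its endpoint. By (iii), its values have a finite cluster point there. By (i), $f$ or $g$ is invertible near that point, and the local inverse continues φ through the endpoint.

By monodromy φ is entire, and by symmetry so is its inverse. Thus $\varphi(t)=c_1t+c_0$ with real coefficients. By (ii), $\varphi(\tilde t_q)=t_q$ for every $q$. Both sequences of displacements are i.i.d. and centered, so the law of large numbers forces $c_1=1$ and $c_0=0$. Hence $\tilde s=s$.

*c) Distinct arcs.* Let $\mathcal B$ be the event that the arcs coincide at no sensor. It remains to show that $\mathbb P(\mathcal B)=0$.

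Put $g_0=g$ and $g_{k+1}=g_k'/f'$. These are the derivatives of the arc viewed as a graph over $f$. On $\mathcal B$, each pair $(t_q,\tilde t_q)$ is, for some $k$, a zero of
$$H_k(t,\tilde t)=\big(f(t)-\tilde f(\tilde t),\ g_k(t)-\tilde g_k(\tilde t)\big)$$
with nonzero Jacobian $f'\tilde f'(g_{k+1}-\tilde g_{k+1})$. Call such a zero *$L$-regular* if:

- $k\le L$ and $|t-\tilde t|\le L$;
- $|\Gamma|$ and $|\tilde\Gamma|$ are at most $L$ on the unit discs about $t$ and $\tilde t$, respectively;
- each of the three factors of the Jacobian has modulus at least $1/L$.

Let $Q_j=\{|x-j|\le L+2,\ |y|\le1\}$, and fix $s$ and an entire function $s_*$. Consider all $t\in[j,j+1)$ that occur in an $L$-regular zero for some $\tilde s$ within η of $s_*$ on $Q_j$. These points are covered by intervals of total length $C_L\eta$.

Indeed, sort the zeros by $k$ and by squares of small side depending on $L$. If $Z_1,Z_2$ are in the same class and arise from $\tilde s_1,\tilde s_2$, then Taylor's formula and Cauchy's estimates give
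$$|Z_1-Z_2|/C_L\le|H_k^{(1)}(Z_2)|=|H_k^{(1)}(Z_2)-H_k^{(2)}(Z_2)|\le C_L\eta.$$

Choose $\vartheta<\rho$ and $a<1$ with $a\vartheta>2$. For an integer $T$, consider
$$s_{\mathbf c}=\sum_{0\le l<T}c_l\,\mathrm{sinc}(\cdot-l),\qquad\mathbf c\in\varepsilon(\mathbb Z+\mathrm i\mathbb Z)^T,\quad\|\mathbf c\|^2\le3T.$$
There are at most $(C/\varepsilon)^{2T}$ choices of $\mathbf c$. The covering above, with $s_*=s_{\mathbf c}$, $\eta=\varepsilon^a$ and $0\le j<T$, produces a set $A_{\mathbf c}$ of length at most $C_L\varepsilon^aT$, determined by $s$.

The $t_q$ are Poisson and independent of $s$. The probability that some $A_{\mathbf c}$ contains $\vartheta T$ of them is thus at most
$$(C/\varepsilon)^{2T}(C_L\varepsilon^a)^{\vartheta T}.$$
For small fixed ε, this tends to zero as $T\to\infty$.

Now obtain $\mathbf c$ by rounding the values $\tilde s(l)$. It is admissible with probability tending to one. Apply Plancherel's theorem to the rounding error, the $1/|x|$ decay of sinc to the omitted terms, and the submean inequality to both. This gives
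$$\mathbb E\sum_{0\le j<T}\sup_{Q_j}|\tilde s-s_{\mathbf c}|^2\le C_L(\varepsilon^2T+\log T).$$
By Markov and Cauchy–Schwarz, the cells $[j,j+1)$ where the supremum exceeds $\varepsilon^a$ contain on average at most $C_L\varepsilon^{1-a}T+o(T)$ sensors.

By stationarity, the expected number of sensors in $[0,T)$ that are not $L$-regular, counted on $\mathcal B$, is $d_LT$, where $d_L\to0$ as $L\to\infty$. On $\mathcal B$, all remaining sensors in $[0,T)$ lie in $A_{\mathbf c}$. The total number of sensors there is $\rho T+o(T)$. Markov's inequality now yields
$$\mathbb P(\mathcal B)\le\frac{2(d_L+C_L\varepsilon^{1-a})}{\rho-\vartheta}.$$
Let $\varepsilon\to0$ and then $L\to\infty$. ∎
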